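# Tight Lower Bounds for Boosting with Non-Uniform Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust minimax boosting (RMBoost) has a guarantee whose noise term is the standard deviation of the flip probabilities times an L1-norm. This paper determines how far such guarantees can go when some vote of base-rules has margin $\gamma$. For every distribution of flip probabilities, the optimal error of boosting is $\min\{1,(C_\gamma-P)/(1-2P)\}$ up to absolute constants. Here $P$ is the average flip probability and $C_\gamma$ is its average over the noisiest $\gamma$-fraction of instances. The lower bound holds with exact base learners and unlimited data. When only the mean and a variance bound $V$ are given, we find the optimal error exactly. It has order $\sqrt{V/\gamma}$, whereas every convex potential, including that of RMBoost, can suffer $\sqrt V/\gamma$. For log-concave distributions of flip probabilities, the first formula also gives the optimal order for statistical query algorithms of any fixed polynomial complexity.

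## 1 Introduction

Boosting can turn base-rules with a small edge into an accurate classifier, but incorrect labels can destroy that edge [1]. Theoretical work has concentrated on three kinds of noise: a constant flip probability, a flip probability bounded below $1/2$, and adversarial flips. Flip probabilities that are nearly constant, with occasional large values, are described poorly by all three.

Mazuelas and Álvarez [2] recently introduced RMBoost and bounded its loss of accuracy in terms of the *variance* of the flip probabilities. Their bound suggests that what harms boosting is the dispersion of the noise. It leaves open which measure of dispersion is the right one, and how it must interact with the norm of the combination being learned.

This paper answers both questions for problems with margin $\gamma$, where that norm is $1/\gamma$. The contributions are the following.

- We determine the best error of convex potentials, up to constants, for every distribution of flip probabilities. A single example defeats all potentials (Theorem 1).
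- We determine the best error of arbitrary boosters, up to constants, for every such distribution. It is governed by the noisiest $\gamma$-fraction of instances (Theorems 2 and 3).
- We compute the exact optimal error for a given mean and variance (Theorem 4).
- We give a lower bound for all polynomial statistical query algorithms, which has the optimal order for log-concave distributions (Theorem 5).

*Notations:* Vectors are bold, $(z)_+=\max\{z,0\}$, $\operatorname{sign}(0)=1$, and logarithms are natural.

## 2 Preliminaries

### 2.1 Problem formulation

A *problem* consists of a distribution of pairs $(x,y)$ with $y\in\{\pm1\}$, together with flip probabilities $\rho=\rho_y(x)\in[0,1]$. Training uses $n$ independent pairs $(x_i,\tilde y_i)$, where $\tilde y=-y$ with probability $\rho$ and $\tilde y=y$ otherwise. The risk $R(\mathrm h)$ is the error probability on clean labels.

The family $\mathcal H$ of base-rules is closed under negation, and its members take values in $[-1,1]$. Their linear combinations are written $\boldsymbol\hbar(x)^\top\boldsymbol\mu$. A problem has *margin $\gamma$* if some convex combination $f$ of base-rules satisfies $yf(x)\ge\gamma$ almost surely. This is the usual weak learning assumption, and it makes the Bayes risk zero.

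The *noise profile* $\pi$ is the distribution of the random variable $\rho$. Its mean is $P<1/2$, and its variance is at most $V$. We write
$$b=1-2\rho,\qquad \beta=1-2P,$$
so that $\mathbb E\{\tilde y\mid x,y\}=yb$. If $Q$ is the nonincreasing quantile function of $\pi$, we define for $0<t\le1$
$$C_t=\frac1t\int_0^tQ(t')\,dt',\qquad \Delta_t=\frac{C_t-P}{1-2P}.$$
Thus $C_t$ is the average flip probability of the noisiest $t$-fraction, known as the conditional value-at-risk [3]. It is the maximum of $\mathbb E\{W\rho\}$ over random weights with $0\le W\le1/t$ and $\mathbb EW=1$. In particular,
$$\beta\Delta_t\le\min\{P/t,\sqrt{V/t}\}.\tag{1}$$

The function $\Delta_t$ is nonincreasing, while $t\Delta_t$ is concave and vanishes at $t=1$. Concavity gives $\gamma\Delta_\gamma\ge(1-\gamma)t\Delta_t$ for $t\le\gamma$. Using monotonicity for $t\geq\gamma$, we obtain
$$t\Delta_t\le\Delta_\gamma\qquad\text{for all }0<t\le1,\ 0<\gamma\le1/2.\tag{2}$$

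### 2.2 Related work

Theorem 2 of [2] compares RMBoost with its noiseless solution $\boldsymbol\mu_{\rm o}$, and its noise term is $2\sqrt V\|\boldsymbol\mu-\boldsymbol\mu_{\rm o}\|_1/\beta$. Theorem 3 of [2] compares it with the Bayes rule. That result requires a uniform approximation of the Bayes rule, and its noise term is proportional to $P$. We study the natural combination of the two: a dispersion bound relative to the Bayes risk, assuming only a margin. We do not claim that the norm factor in [2] is necessary for the comparison with $\boldsymbol\mu_{\rm o}$.

Lower bounds for convex potentials are known for uniform noise [1], adversarial noise [4], and Massart noise $\rho\le\eta<1/2$ [5, Theorem 3.1]. The last is the closest to Theorem 1. Our theorem allows the profile to be prescribed, gives the correct order for each profile, and admits barriers such as that of RMBoost.

On the positive side, large-margin halfspaces can be learned with noisy-label error close to $\eta$ under Massart noise [5, 6, 7], and with error $O(P/\gamma)$ under adversarial noise [4, 8]. These two values are extreme cases of $C_\gamma$. Our upper bound uses a known method, multicalibration by branching programs [9, 10, 11]. Its analysis in terms of the profile is new, although dividing by margins is an idea from [5, 6, 7].

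The lower bounds for black-box boosting in [12, 13] use cryptographic assumptions and an adversarial weak learner that may fail on sufficiently noisy inputs. Ours are unconditional and use an exact base learner. Hiding relevant features from greedy splits is a familiar device (see, e.g., [14]).

Statistical query lower bounds for Massart noise appear in [6, 15, 16], and [16] shows that error $\eta$ is optimal. Theorem 5 treats every profile. Its use of a polynomial that tracks parity on the middle layers of the cube comes from [17, 18].

## 3 Lower bound for convex potentials

A *convex method* minimizes
$$\mathbb E\,\phi\big(\tilde y\,\boldsymbol\hbar(x)^\top\boldsymbol\mu\big)+\Omega(\|\boldsymbol\mu\|_1).\tag{3}$$
The potential $\phi$ is convex, is finite exactly on a symmetric interval around zero (possibly $\mathbb R$), and has a negative right derivative at zero. The penalty $\Omega$ is nondecreasing, may be infinite, and vanishes at zero. RMBoost with exact expectations has $\phi(z)=1/2-z$ on $[-1/2,1/2]$ and a linear penalty. AdaBoost, LogitBoost, and the quadratic and unhinged potentials are also included.

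**Theorem 1.** Let $\gamma\le1/3$ and let $\pi$ be any profile. There is a problem with margin $\gamma$ and profile $\pi$ on which every minimizer of every convex method satisfies
$$R\big(\operatorname{sign}(\boldsymbol\hbar^\top\boldsymbol\mu)\big)\ge\frac12\cdot\frac{\Delta_{1/2}}{\Delta_{1/2}+3\gamma}.$$
The same holds for the randomized rule of [2]. Conversely, a convex method depending only on $P$ and $\gamma$ has risk at most $8\Delta_{1/2}/\gamma$ on every such problem.

*The proof is in Appendix C.*

If $\rho$ takes the values $P\pm\sqrt V$ with equal probability, then $\beta\Delta_{1/2}=\sqrt V$. Hence a standard deviation times a norm is the best possible form of guarantee for convex methods, even when they are tuned to the problem. The next section shows that other boosters can do much better.

## 4 Optimal robustness of boosting

### 4.1 Finite-sample guarantee

Let $\mathcal G$ consist of the rules $\pm\operatorname{sign}(\hbar(x)-t)$ with $\hbar\in\mathcal H$ and $t\in\mathbb R$, and let $D$ be its VC dimension. For trees or stumps, $\mathcal G$ is $\mathcal H$ together with the constants.

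An exact base learner maximizes a weighted correlation over $\mathcal H$. Since $\hbar=\frac12\int_{-1}^1\operatorname{sign}(\hbar-t)\,dt$, thresholding its output gives a rule in $\mathcal G$ that is at least as good as every rule in $\mathcal H\cup\{\pm1\}$.

> **Algorithm 1** (multicalibration, after [9, 10, 11]). Fix an integer $N\ge1$, set $s\equiv0$, and repeat:
>
> 1. For each $a\in\{-1,-1+1/N,\dots,1\}$, obtain $g_a\in\mathcal G$ as above for the correlation
> $$c_a=\frac1n\sum_{i:\,s(x_i)=a}(\tilde y_i-a)g_a(x_i).$$
> 2. If $\sum_ac_a\le1/N$, return $s$.
> 3. Replace $s(x)$ by $s(x)+g_{s(x)}(x)/N$, clipped to $[-1,1]$.

The algorithm needs neither the margin nor the profile. For a confidence level $\delta$, put
$$\varepsilon=\frac1N+12\sqrt{\frac{N^3D\log(n+1)}n}+3\sqrt{\frac{\log(1/\delta)}n}.\tag{4}$$

**Theorem 2.** Algorithm 1 makes at most $3N^3$ calls to the base learner. On any problem, with probability at least $1-\delta$, every $\boldsymbol\mu$ with $\|\boldsymbol\mu\|_1\ge2$ satisfies
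$$R(\operatorname{sign}s)\le3\Delta_{1/\|\boldsymbol\mu\|_1}+\frac{\mathbb E\big(1-y\boldsymbol\hbar(x)^\top\boldsymbol\mu\big)_++\varepsilon\|\boldsymbol\mu\|_1}{1-2P}.$$
On the same event, if the problem has margin $\gamma\le1/2$, the risk is at most $3\Delta_\gamma+\varepsilon/(\gamma\beta)$ and the error on noisy labels is at most $C_\gamma+\varepsilon/\gamma$.

*The proof is in Appendix D.*

By (1), the noise term is at most $3\sqrt{V\|\boldsymbol\mu\|_1}/\beta$. The norm now appears under the square root.

### 4.2 Matching lower bound

Consider instances $x=(x^{(0)},\dots,x^{(d)})$ with decision stumps as base-rules. A *$K$-call booster* initially sees the training labels and the column of feature $0$. In each of $K$ calls, it chooses an arbitrary real score for pairs of an index and a column. It then receives the index and the entire column of the unseen feature with the highest score, with ties going to the smallest index. Finally it outputs any rule that depends only on the features seen. Randomization and unlimited computation are allowed.

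One call can find the best stump for any weights and relabeling, or the best split of a tree node under any criterion. The model therefore contains AdaBoost, LPBoost, RMBoost and gradient boosting, with stumps or with greedily grown trees. It also contains Algorithm 1 with stumps.

**Theorem 3.** Let $\gamma=1/m$ with $m\ge3$ odd, let $d\ge m$, and let $\pi$ be any profile. For every $n$ and every $K$-call booster, there is a problem with margin $\gamma$ and profile $\pi$ on which
$$R(\mathrm h)\ge\min\{1/2,\ \Delta_\gamma/4\}$$
with probability at least $1-Km/(d-m+1)$.

*The proof is in Appendix E.*

Thus $\min\{1,\Delta_\gamma\}$ is the optimal order for each profile separately. It is attained with a number of calls independent of $d$. Going below the bound of Theorem 3 requires $\Omega(\gamma d)$ calls, which is exponential in the VC dimension $O(\log d)$. Other values $\gamma\le1/3$ are covered, up to constants, by rounding $1/\gamma$ down to an odd integer and using the concavity of $t\Delta_t$.

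The obstruction is computational. If a vote minimizes the exact noisy error and $M$ is its set of clean mistakes, then $\mathbb E\{b1_M\}\le0$. Its risk is therefore zero when $\rho<1/2$. In general it is at most $4V/\beta^2$, by the Cauchy–Schwarz inequality.

### 4.3 Exact error for a given variance

Set $\theta=(1-\gamma)/(1+\gamma)$ and $q=\theta^2/(4(1-\theta))$, and define the continuous function
$$\Lambda(p)=\begin{cases}\dfrac{4p^2(1-p)}{p+q},&0\le p\le\theta/2,\\[2mm]4p(1-p)-\theta^2,&\theta/2\le p\le1/2.\end{cases}$$
Let $\underline\Lambda$ be its greatest convex minorant, and let
$$p^*=\max\Big\{p\in[0,1/2]:\ \underline\Lambda(p)\le\frac{4V}{\beta^2+4V}\Big\}.$$

**Theorem 4.** Let $\gamma=1/m$ with $m$ odd, and let $4\gamma\le P<1/2$. Consider the problems with margin $\gamma$ whose profile has mean $P$ and variance at most $V$.

1. For every $n$, $d\geq m$ and $K$-call booster, one of these problems gives $R(\mathrm h)\ge p^*$ with probability at least $1-Km/(d-m+1)$.
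2. For every $\xi>0$ there are $\varepsilon_0>0$ and $\psi:[-1,1]\to[-1,1]$, depending only on $\gamma,P,V,\xi$, with the following property. If $\varepsilon\le\varepsilon_0$ in (4), then on each of these problems, for any family of base-rules, the rule that predicts $+1$ with probability $(1+\psi(s(x)))/2$ has risk at most $p^*+\xi$ with probability at least $1-\delta$.

*The proof is in Appendix F.*

Since $\Lambda(p)$ is within absolute constants of $\gamma p^2$, the optimal error has order $\min\{1,\sqrt{V/\gamma}/\beta\}$. The functions $\underline\Lambda$ and $\Lambda$ agree near zero, so
$$p^*\sim\frac{1-\gamma}{1-2P}\sqrt{\frac{V}{8\gamma(1+\gamma)}}\qquad\text{as }V\to0.$$
At the other end, $p^*<1/2$ exactly when $V<\gamma\beta^2/(1-\gamma)^2$. For fixed $P$, boosting therefore tolerates a variance of order $\gamma$, while convex methods already have constant error at order $\gamma^2$.

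## 5 Lower bound for statistical query algorithms

A statistical query algorithm [19] asks for expectations $\mathbb E\varphi(x,\tilde y)$ with $|\varphi|\le1$, and receives them up to a tolerance. Such an algorithm can examine many features jointly, so Theorem 3 does not apply to it.

**Theorem 5.** For an integer $k\ge2$, put $c_k=1/(50k\log k)$. Let $\gamma$ be smaller than a constant depending only on $k$, and let $\pi$ be any profile. There are families of $T\to\infty$ decision trees with the following property. Every algorithm making $T^k$ queries of tolerance $T^{-k}$ has, for some problem with margin $\gamma$ and profile $\pi$ and for some valid answers,
$$R(\mathrm h)\ge\tfrac13\min\{1,\Delta_{\gamma^{c_k}}\}$$
with probability tending to one. If $\pi$ has a log-concave density, then $\Delta_{\gamma^{c_k}}\ge c_k\Delta_\gamma$.

*The proof is in Appendix G.*

Algorithm 1 can be run with $O(N^3T)$ queries of tolerance of order $N^{-2}$. For log-concave profiles, such as uniform and truncated Gaussian ones, a polynomial increase in complexity therefore gains only a constant factor.

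For example, let $\rho$ be uniform on $[P-\sigma,P+\sigma]\subset[0,1/2)$, with $P$ fixed. Exhaustive search has error zero. Boosters and polynomial statistical query algorithms have optimal error $\Theta(\sigma)$, and convex methods have optimal error $\Theta(\min\{1,\sigma/\gamma\})$.

## 6 Conclusion

Under a margin $\gamma$, the cost of label noise for boosting is determined by how much the noisiest $\gamma$-fraction of instances exceeds the average. A noise term of the form used for RMBoost, a standard deviation times a norm, is optimal among convex methods. General boosters can replace the norm by its square root and can go no further.

**Limitations:** The lower bounds for boosters need many irrelevant features, and Theorem 1 uses real-valued base-rules, as allowed in [2]. Algorithm 1 outputs a branching program, and its estimation term decreases roughly as $n^{-1/5}$, more slowly than that of [2]. For general profiles, the optimal error of polynomial statistical query algorithms remains open between the orders $\Delta_{\gamma^{c_k}}$ and $\Delta_\gamma$.

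# Appendices

## A Embedding lemma

A *template* is a distribution of $(c,\mathbf z,\rho)$, where $c$ takes finitely many values and $\mathbf z\in\{\pm1\}^m$, together with a label $y$ that is a function of $\mathbf z$. As before, $\tilde y$ is $y$ flipped with probability $\rho$.

The template has *order $r$*, with $2\le r\le m$, if the following holds conditionally on $c$: the $z_j$ have a common distribution, and any $r-1$ of them together with $\tilde y$ are mutually independent. Its *ambiguity* is
$$A=\mathbb E\min\{\mathbb P(y=1\mid c),\ \mathbb P(y=-1\mid c)\}.$$

Each ordered tuple $S$ of $m$ distinct positions in $\{1,\dots,d\}$ turns a template into a problem:

- Feature $0$ is $c$.
- The features in $S$ are $z_j(1+\omega_j)$, where the $\omega_j$ are independent uniform variables on $[0,1)$, independent of $(c,\mathbf z)$.
- Given $c$, the other features are fresh independent copies of $z_1(1+\omega_1)$.
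- The flip probability is the conditional quantile of $\rho$ given $(c,\mathbf z)$, evaluated at $\sum_j\omega_j \bmod 1$.

The flip probability is then a function of $x$ with the prescribed profile. Any $m-1$ of the $\omega_j$ are jointly independent of $(c,\mathbf z,\rho,\tilde y)$. Hence, given $c$, any $r-1$ features in $S$, all features outside $S$, and $\tilde y$ are mutually independent.

**Lemma 6.** Fix a template of order $r$.

1. For every $K$-call booster there is an $S$ such that $R(\mathrm h)\ge A$ with probability at least $1-Km/(d-m+1)$.
2. Let $c$ be constant and $d\to\infty$. For every algorithm making $K$ queries of tolerance $\tau$ with $K/\tau^2=o(d^r)$, there are an $S$ and valid answers such that $R(\mathrm h)\ge A-o(1)$ with probability $1-o(1)$.

*Proof.* It suffices to prove both claims for a uniformly random $S$.

(1) Fix $j$ and condition on all positions in $S$ other than $S_j$. Run the booster with these $m-1$ features excluded from every call. The distribution of the remaining data does not depend on which of the $d-m+1$ positions is $S_j$. This run therefore receives $S_j$ with probability at most $K/(d-m+1)$.

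If $S_j$ is the first member of $S$ received in the real run, the two runs agree up to and including that call. A union bound over $j$ shows that the real run receives a member of $S$ with probability at most $Km/(d-m+1)$. Otherwise its rule uses only features that are independent of $y$ given $c$, and its risk is at least $A$.

(2) Let $\mathbb E_0$ refer to the distribution with the same marginals in which all features and $\tilde y$ are independent. The density $L_S$ of the problem with respect to this distribution depends only on $(x^S,\tilde y)$. It is bounded by a constant $B$ independent of $d$, because $(\mathbf z,\tilde y)$ takes finitely many values and the $\omega_j$ are uniform under both distributions.

Write $\varphi=\sum_I\varphi_I$ for the orthogonal Hoeffding decomposition over sets of features, conditionally on $\tilde y$. The independence above implies that $L_S-1$ only has components with $I\subseteq S$ and $|I|\ge r$. Therefore
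$$(\mathbb E_S\varphi-\mathbb E_0\varphi)^2\le B^2\sum_{I\subseteq S,\ |I|\ge r}\mathbb E_0\varphi_I^2 .$$
Since $\mathbb P(I\subseteq S)\le(m/d)^{|I|}$, the right side has average at most $B^2(m/d)^r$ over $S$.

Answer every query by $\mathbb E_0\varphi$. The queries and the output $\mathrm h$ are then independent of $S$. By Markov's inequality, all answers are valid except with probability $KB^2(m/d)^r/\tau^2=o(1)$.

Finally, apply the same estimate to the 0-1 loss of $\mathrm h$, with $y$ in place of $\tilde y$ and $1$ in place of $r$. With probability $1-o(1)$, the risk is within $o(1)$ of its value for independent features and labels. That value is at least $A$. ∎

## B Auxiliary lemmas

**Lemma 7.** Algorithm 1 makes at most $3N^3$ calls. With probability at least $1-\delta$, its output satisfies
$$\mathbb E\big|\mathbb E\{(\tilde y-s(x))f(x)\mid s(x)\}\big|\le\varepsilon\tag{5}$$
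for $f=1$ and for every convex combination $f$ of base-rules.

*Proof.* The empirical mean of $(\tilde y-s)^2$ starts at $1$. Before clipping, an update lowers it by $\frac2N\sum_ac_a-N^{-2}>N^{-2}$, and clipping cannot increase it. There are thus fewer than $N^2$ updates, and at most $N^2(2N+1)\le3N^3$ calls.

Consider all functions $(\tilde y-s(x))g'_{s(x)}(x)$, where $s$ results from fewer than $N^2$ updates and each $g'_a\in\mathcal G$. They are bounded by $2$, and each is determined by at most $3N^3$ members of $\mathcal G$. By Sauer's lemma, the logarithm of the number of their restrictions to $n$ points is at most
$$2\log N+3N^3D\log(n+1)\le4N^3D\log(n+1).$$
Symmetrization, Massart's finite class lemma and McDiarmid's inequality show that, with probability at least $1-\delta$, none of their expectations exceeds its empirical mean by more than $\varepsilon-1/N$.

By linearity, this extends to $g'_a=\pm f$, with a separate sign for each $a$. At termination the corresponding empirical mean is at most $\sum_ac_a\le1/N$. Choosing the signs of the conditional expectations gives (5). ∎

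The next lemma bounds how poorly a score with margin $\gamma$ can correlate with the label.

**Lemma 8.** Let $y\in\{\pm1\}$ take its less likely value with probability $p$, and let $F=yu$ for a random variable $u\in[\gamma,1]$. Let $J$ be the orthogonal projection of $y$ onto the span of $F-\mathbb EF$. Then $\mathbb EJ^2\ge\Lambda(p)$. For each $p\in[0,\theta/2]\cup\{1/2\}$, equality holds for some distribution with $u\in\{\gamma,1\}$ and $|y-J|\le\theta^{-2}$.

*Proof.* Since $|y-2F/(1+\gamma)|\le\theta$, the affine regression of $y$ on $F$ has mean squared error at most $\theta^2$. Hence $\mathbb EJ^2\ge4p(1-p)-\theta^2$, which proves the bound for $p\ge\theta/2$.

Let $0<p\le\theta/2$, and assume by symmetry that $\mathbb P(y=-1)=p$. The variable $Z=(F+\gamma)/(1+\gamma)$ lies in $[1-\theta,1]$ when $y=1$, and in $[-\theta,0]$ when $y=-1$. Denote its conditional means by $m_+$ and $-m_-$, and put
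$$h=m_++m_-,\qquad z_0=\frac{2(1-\theta)}{2-\theta}.$$
A variable in $[l,l']$ with mean $\bar z$ has variance at most $(l'-\bar z)(\bar z-l)$. Thus
$$\operatorname{Var}(Z\mid y=-1)\le\theta m_-,$$
$$\operatorname{Var}(Z\mid y=1)\le(1-m_+)(m_+-1+\theta)\le q(2z_0m_+-z_0^2),$$
where the last expression is the tangent at $z_0$ of the preceding concave function.

We have $2qz_0=\theta^2/(2-\theta)$, so $p\le\theta/2$ is equivalent to $p\theta\le2(1-p)qz_0$. It follows that
$$\operatorname{Var}Z\le p(1-p)h^2+(1-p)q(2z_0h-z_0^2)\le(1-p)(p+q)h^2.$$
As $\operatorname{Cov}(y,Z)=2p(1-p)h$, we get $\mathbb EJ^2=\operatorname{Cov}(y,Z)^2/\operatorname{Var}Z\ge\Lambda(p)$.

For equality, take $Z=0$ when $y=-1$, and $Z\in\{1-\theta,1\}$ with mean $z_0$ when $y=1$. Then
$$J=\kappa(Z-\mathbb EZ),\qquad \kappa=\frac{2p}{(p+q)z_0}.$$
The coefficient $\kappa$ increases with $p$ and equals $2$ at $p=\theta/2$. Also $y(Z-\mathbb EZ)\in[-(1-\theta),1]$, since $0\le\mathbb EZ\le z_0\le\min\{1,2(1-\theta)\}$. Hence $-1\le1-yJ\le3-2\theta\le\theta^{-2}$.

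For $p=1/2$, take $u$ independent of $y$, equal to $1$ with probability $(1-\theta)/2$ and to $\gamma$ otherwise. Then $J=2F/(1+\gamma)$, $\mathbb EJ^2=1-\theta^2$ and $|y-J|=\theta$. For $p=0$ we have $J=0$. ∎

**Lemma 9.** Let $\gamma=1/m$ with $m\ge3$ odd. Suppose that $(c,y,u,\rho)$ has $c$ finite-valued, $u\in\{\gamma,1\}$, and
$$\operatorname{Cov}(yb,yu\mid c)=0.\tag{6}$$
Then there is a template of order $2$ with the same distribution of $(c,y,\rho)$, whose problems have margin $\gamma$ with respect to stumps.

*Proof.* If $u=1$, set all $z_j=y$. If $u=\gamma$, set a uniformly random subset of $(m+1)/2$ signs to $y$ and the others to $-y$. The average of the signs is $yu$. Hence $y$ is their majority, and the uniform vote of the $m$ corresponding stumps has margin $\gamma$. Given $c$, the signs have a common distribution and $\operatorname{Cov}(\tilde y,z_j\mid c)=\operatorname{Cov}(yb,yu\mid c)=0$. Uncorrelated binary variables are independent. ∎

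## C Proof of Theorem 1

**Lower bound.** Put $\sigma=\beta\Delta_{1/2}$. We may assume $\sigma>0$, and hence $P>0$. The upper and lower halves of $\pi$ have means $\rho_\pm=P\pm\sigma$. Let $p=\Delta_{1/2}/(\Delta_{1/2}+3\gamma)$ and $\mathcal H=\{\pm\hbar_1,\pm\hbar_2\}$. Draw $y$ uniformly, and independently draw one of three types:

| $y\,(\hbar_1(x),\hbar_2(x))$ | Probability | Distribution of $\rho$ |
|---|---|---|
| $(1,1)$ | $(1-p)/2$ | upper half of $\pi$ |
| $(1,-1)$ | $(1-p)/2$ | lower half of $\pi$ |
| $(0,3\gamma)$ | $p$ | $\pi$ |

The value of $\rho$ is stored in a coordinate of $x$ that the base-rules ignore. The profile is $\pi$, and $(2\hbar_1+\hbar_2)/3$ has margin $\gamma$.

Let $\mu_1,\mu_2$ be the net coefficients of a minimizer. If $\mu_2\le0$, both the sign rule and the randomized rule err with probability at least $1/2$ on the third type, which gives the claim. It remains to exclude $\mu_2>0$.

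Rescale the objective so that the right derivative of $\phi$ at zero is $-1$, and put $L_t(z)=(1-t)\phi(z)+t\phi(-z)$. Then $(\mu_1,\mu_2)$ minimizes
$$\frac{1-p}2\big[L_{\rho_+}(\mu_1+\mu_2)+L_{\rho_-}(\mu_1-\mu_2)\big]+pL_P(3\gamma\mu_2)+\Omega\big(\max_\pm|\mu_1\pm\mu_2|\big).$$
By convexity, $\phi$ has slope at least $-1$ on positive arguments and at most $-1$ on negative ones. So $L_P$ has slope at least $-\beta$ on positive arguments.

Suppose $\mu_2>0$. Choose a nonzero $z\in(\mu_1-\mu_2,\mu_1+\mu_2)$ such that $\phi$ is differentiable at $\pm z$. Move $\mu_1+\mu_2$ down to $z$, by a distance $h$, while keeping $\mu_1-\mu_2$ fixed. This lowers $L_{\rho_+}$ by at least $hL'_{\rho_+}(z)$, raises $L_P$ by at most $3\gamma\beta h/2$, and does not raise the penalty. Optimality gives
$$L'_{\rho_+}(z)\le\frac{3\gamma\beta p}{1-p}=\sigma.$$
Moving $\mu_1-\mu_2$ up to $z$ gives $-L'_{\rho_-}(z)\le\sigma$ in the same way. Consequently,
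$$-2\sigma\phi'(z)=\rho_-L'_{\rho_+}(z)-\rho_+L'_{\rho_-}(z)\le2P\sigma,$$
$$-2\sigma\phi'(-z)=(1-\rho_-)L'_{\rho_+}(z)-(1-\rho_+)L'_{\rho_-}(z)\le2(1-P)\sigma.$$
Both $\phi'(z)$ and $\phi'(-z)$ therefore exceed $-1$. This is a contradiction, since one of $\pm z$ is negative.

**Upper bound.** Take $\phi(z)=\beta\max\{|z|,1\}-z$, a variant of the leaky potential in [5], with the constraint $\|\boldsymbol\mu\|_1\le1/\gamma$. In terms of the clean margin $z=y\boldsymbol\hbar(x)^\top\boldsymbol\mu$, the objective is
$$\beta\,\mathbb E\{\max\{|z|,1\}-z\}+2\,\mathbb E\{(\rho-P)z\}.$$
The first term is at least $\beta R$, and it vanishes at the feasible combination with $z\ge1$. The second term has absolute value at most $2\mathbb E|\rho-P|/\gamma$. A minimizer thus satisfies $\beta R\le4\mathbb E|\rho-P|/\gamma$. Finally, (2) gives $\mathbb E|\rho-P|=2\beta\sup_tt\Delta_t\le2\beta\Delta_{1/2}$. ∎

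## D Proof of Theorem 2

Work on the event of Lemma 7. Put
$$\gamma=1/\|\boldsymbol\mu\|_1,\quad f=\gamma\boldsymbol\hbar^\top\boldsymbol\mu,\quad L=\mathbb E(1-yf/\gamma)_+,\quad a=s(x),\quad u=\max\{yf,\gamma\}.$$
Since $\mathbb E|f-yu|=\gamma L$ and $|yb-a|\le2$, inequality (5) gives
$$\mathbb E\big|\mathbb E\{(b-ay)u\mid a\}\big|\le\varepsilon+2\gamma L.$$

The weight $W=u/\mathbb E\{u\mid a\}$ satisfies $0\le W\le1/\gamma$ and $\mathbb E\{W\mid a\}=1$. Dividing by $\mathbb E\{u\mid a\}\ge\gamma$ within each level set, we obtain
$$1-2C_\gamma\le\mathbb E\{bW\}\le\mathbb E\{ayW\}+\varepsilon/\gamma+2L\le\mathbb E|a|+\varepsilon/\gamma+2L.$$

Let $M$ be the event $\operatorname{sign}a\ne y$, which has probability $R$. By (5) with $f=1$,
$$\mathbb E|a|\le\mathbb E\{yb\operatorname{sign}a\}+\varepsilon=\beta-2\mathbb E\{b1_M\}+\varepsilon.$$
The last two displays yield
$$\mathbb E\{b1_M\}\le\beta\Delta_\gamma+L+\varepsilon/\gamma.\tag{7}$$

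If $R>0$, the definition of $C_R$ and (2) give
$$\mathbb E\{b1_M\}\ge R(1-2C_R)=\beta(R-2R\Delta_R)\ge\beta(R-2\Delta_\gamma).$$
Together with (7), this proves the risk bound. Under margin $\gamma$ we can take $L=0$. The error on noisy labels equals $P+\mathbb E\{b1_M\}$, so its bound also follows from (7). ∎

## E Proof of Theorem 3

Let $c$ be constant and $p=\min\{1/2,\Delta_\gamma/4\}$. Take $\rho=Q(U)$ with $U$ uniform on $(0,1)$, and independently take $y=-1$ with probability $p$. If $y=1$ and $U\le\gamma$, set $u=1$ with probability $\alpha$. In all other cases set $u=\gamma$.

We have $\mathbb E\{yb\}=\beta(1-2p)$, and $yu+\gamma$ vanishes when $y=-1$. Hence
$$\begin{aligned}\operatorname{Cov}(yb,yu)&=\mathbb E\{(yb-\beta(1-2p))(yu+\gamma)\}\\&=2\beta\gamma(1-p)\big[2p+\alpha(1-\gamma)(p-\Delta_\gamma)\big].\end{aligned}$$
The bracket is nonnegative at $\alpha=0$. It is nonpositive at $\alpha=1$, because $1-\gamma\ge2/3$ and $\Delta_\gamma\ge4p$. So (6) holds for some $\alpha\in[0,1]$. The profile is $\pi$ and the ambiguity is $p$, and the result follows from Lemmas 9 and 6(1). ∎

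## F Proof of Theorem 4

Write $v=4V/(\beta^2+4V)$.

**Lower bound.** Put $v'=\underline\Lambda(p^*)$, so that $v'\le\min\{v,1-\theta^2\}$. Since $\Lambda$ is concave on $[\theta/2,1/2]$, there is a finite-valued variable $c\in[0,\theta/2]\cup\{1/2\}$ with $\mathbb Ec=p^*$ and $\mathbb E\Lambda(c)=v'$.

Given $c$, draw $(y,u)$ from the extremal distribution of Lemma 8 with $p=c$, and let $J$ be the corresponding projection. Define
$$b=\frac{\beta\,y(y-J)}{1-v'}.$$
Then $|b|\le\beta\theta^{-4}\le1$, because $\theta^4\ge1-8\gamma\ge\beta$. Hence $\rho=(1-b)/2$ is a valid flip probability.

Since $\mathbb E\{yJ\}=\mathbb EJ^2=v'$, we have $\mathbb Eb=\beta$ and $\mathbb Eb^2=\beta^2/(1-v')\le\beta^2+4V$. Thus $\rho$ has mean $P$ and variance at most $V$. Condition (6) holds because $y-J$ is conditionally uncorrelated with $yu$. The ambiguity is $p^*$, and Lemmas 9 and 6(1) apply.

**Upper bound.** Let $\mathcal C$ be the set of continuous maps from $[-1,1]$ to itself. For $t\ge0$, let $\mathcal Q_t$ be the set of distributions of
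$$(a,y,u,\rho)\in[-1,1]\times\{\pm1\}\times[\gamma,1]\times[0,1]$$
such that $\mathbb E\rho=P$, $\mathbb E\rho^2\le P^2+V$, and, for every $\varphi\in\mathcal C$,
$$|\mathbb E\{(yb-a)\varphi(a)\}|\le t,\qquad|\mathbb E\{(yb-a)yu\,\varphi(a)\}|\le t.$$
These sets are nonempty, convex and weakly compact, and they decrease to $\mathcal Q_0$ as $t\to0$. On the event of Lemma 7, the distribution of $(s(x),y,yf(x),\rho)$ belongs to $\mathcal Q_\varepsilon$, where $f$ is a vote with margin $\gamma$.

Fix a distribution in $\mathcal Q_0$. It satisfies $\mathbb E\{yb\mid a\}=a$ and $\operatorname{Cov}(yb,yu\mid a)=0$. Let $p(a)$ and $J$ be as in Lemma 8, conditionally on $a$. Then $\mathbb E\{ybJ\}=0$, and the Cauchy–Schwarz inequality gives
$$\beta^2=\big(\mathbb E\{yb(y-J)\}\big)^2\le(\beta^2+4V)(1-\mathbb EJ^2).$$
By Lemma 8 and Jensen's inequality, $\underline\Lambda(\mathbb Ep(a))\le\mathbb EJ^2\le v$. Hence $\mathbb Ep(a)\le p^*$.

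The risk $\frac12(1-\mathbb E\{y\psi(a)\})$ is affine and continuous in $\psi$ and in the distribution separately. The minimax theorem [20] applies to such a function on two convex sets when one of them is compact. Since continuous functions are dense in $L^1$, it gives
$$\inf_{\psi\in\mathcal C}\max_{\mathcal Q_0}\tfrac12\big(1-\mathbb E\{y\psi(a)\}\big)=\max_{\mathcal Q_0}\mathbb Ep(a)\le p^*.$$

Choose $\psi$ whose maximum is below $p^*+\xi$. The subsets of $\mathcal Q_t$, $t>0$, on which its risk is at least $p^*+\xi$ are compact and nested, and their intersection is empty. One of them is therefore empty, and its index serves as $\varepsilon_0$. ∎

## G Proof of Theorem 5

**Blocks.** Put
$$\ell=3k+1,\qquad w=\Big\lfloor\frac{\log(1/(5\gamma))}{4\log(4e\ell)}\Big\rfloor,\qquad r=4\ell w,\qquad t=\gamma^{c_k}.$$
A *block* is a vector of $r$ signs, and $\zeta$ denotes half its sum, which is an integer. Let $O$ and $E$ be the uniform distributions on blocks with odd and even $\zeta$, respectively. Under either one, any $r-1$ signs are independent and uniform.

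Call a block *central* if $\zeta$ is odd and $|\zeta|<2w$. By Hoeffding's inequality, the probability $\eta$ that a block drawn from $O$ is not central is at most $4e^{-2w/\ell}$. Since $2\ell\log(4e\ell)<45k\log k$, for small $\gamma$ we have $w\ge1$, $\eta\le1/6$ and $4\eta\le t$.

**Margin.** Let $\mathbf z$ consist of two blocks, and set $y=-1$ exactly when both are central. Consider
$$\Gamma(\zeta)=(w!)^{-4}\prod_{j\text{ odd},\,|j|<2w}(\zeta-j)^2 .$$
This polynomial vanishes on central blocks. On other blocks it is at least $1$, because a product of $2w$ distinct nonzero integers has absolute value at least $(w!)^2$. As a polynomial in the signs it has degree at most $4w$, and its coefficients have L1-norm at most
$$r^{4w}/(w!)^4\le(4e\ell)^{4w}\le1/(5\gamma).$$
Hence $f=\gamma\big(2\Gamma(\zeta_1)+2\Gamma(\zeta_2)-1\big)$ has coefficient norm at most $1$ and satisfies $yf\ge\gamma$.

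Let $\mathcal H$ consist of the products of at most $4w$ of the signs $\operatorname{sign}x^{(j)}$, $1\le j\le d$, and their negations. These are decision trees, their number is $T\le2(d+1)^{4w}$, and $f$ lies in their convex hull.

**Distribution.** Under $\nu_1$, both blocks are drawn independently from $O$. Under $\nu_0$, a randomly chosen block is drawn from $O$. The other is then drawn from $E$ if the first is central, and from $O$ otherwise. Under both distributions any $r-1$ signs are independent and uniform, and under $\nu_0$ the label is always $+1$.

Put $p=\frac12\min\{1,\Delta_t\}$, $\eta'=\nu_1(y=1)\le2\eta$, and $\alpha=1-p+2p\eta'$. Draw $\mathbf z$ from $\nu=(1-p)\nu_0+p\nu_1$. We will choose the noise so that $g=\mathbb E\{\tilde y\mid\mathbf z\}$ satisfies
$$g\,\nu=\beta(\alpha\nu_0-p\nu_1).\tag{8}$$
The value of $\alpha$ ensures that (8) gives $\mathbb E\{yg\}=\beta$, as the profile requires.

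**Noise.** The support of $\nu$ has three parts.

- If both blocks are central, (8) requires mean flip probability $P$. Draw $\rho$ from $\pi$.
- If both blocks are odd but not both central, then $\nu_1/\nu_0\in\{1,2\}$. So $g/\beta$ equals $\alpha-p$ or $(\alpha-2p)/(1+p)$, and both values lie in $[1-4p,1]$. The required mean flip probability therefore lies in $[P,P+2\beta p]\subseteq[P,C_t]$. Obtain it by mixing $\pi$ with the distribution of its noisiest $t$-fraction. This part has probability at most $2\eta$, so it uses a measure of flip probabilities bounded by $(2\eta/t)\pi\le\pi/2\le\nu(y=1)\,\pi$.
- If one block is even, draw $\rho$ from the normalized remainder of the measure $\nu(y=1)\,\pi$. The value of $g$ required by (8) is constant on this part. It is attained, because the other parts and the overall mean are correct.

The resulting profile is exactly $\pi$.

**Hardness.** By (8), the distribution of $\mathbf z$ given $\tilde y$ is a linear combination of $\nu_0$ and $\nu_1$. The template, with $c$ constant, therefore has order $r$. Its ambiguity is
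$$p(1-\eta)^2\ge\tfrac{25}{72}\min\{1,\Delta_t\}.$$
The number of queries divided by the squared tolerance is $T^{3k}=O(d^{12kw})=o(d^r)$. Since $25/72>1/3$, Lemma 6(2) gives the lower bound.

**Log-concave profiles.** If $\pi$ has a log-concave density, then $-\log\mathbb P(\rho>z)$ is convex and increasing on the support. Its inverse $h\mapsto Q(e^{-h})$ is thus concave, and so is
$$h\mapsto C_{e^{-h}}=\int_0^\infty Q(e^{-h-h'})\,e^{-h'}\,dh'.$$
This function equals $P$ at $h=0$. Concavity then gives $C_{\gamma^{c_k}}-P\ge c_k(C_\gamma-P)$. ∎
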